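# Root-n Variogram Estimation for Gaussian Fields from Clustered Designs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Clustering of the sampling locations is usually treated as a defect that a variogram estimator must correct. We ask what can be gained by clustering them on purpose. The field is stationary and Gaussian, with bounded mean and variance and a known bound on the decay of its covariance. The n locations are chosen in advance, in a region of unrestricted size. For isotropic fields in dimension at least two, clusters of O(log log n) sizes and a sum of differences of kernel estimators give a mean square error of order 1/n, uniformly on any fixed compact interval of positive lags. No smoothness is assumed, and the order of the number of sizes cannot be reduced. Without isotropy, we find the order of the minimax integrated error over all such designs, when the variogram at the origin is controlled by a known modulus ω with ω(u)/u non-increasing. This order is 1/n exactly when ω satisfies Fernique's condition for continuity of sample paths.

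*Key words:* cluster, Fernique's condition, kernel method, minimax rate, sampling design, variogram

## 1. Introduction

The variogram describes how the dissimilarity of two measurements depends on their separation, and it must be estimated before kriging can be applied. A non-parametric estimate places two demands on the sampling locations. They should be spread out, to provide many nearly independent replicates. They should also be dense, so that many pairs fall close to each lag.

Menezes *et al.* (2008) quantify this conflict for a kernel estimator that downweights clustered observations. After optimizing the bandwidth, they optimize the growth of the observation region. For n locations and a three times continuously differentiable isotropic variogram, the best mean square error (MSE) they obtain has order $n^{-8/9}$. Their sampling density is bounded above and below, so the clusters are denser than their surroundings only by a constant factor.

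This suggests a question. If the strength of the clustering may also be chosen, how accurately can the whole variogram be estimated from n observations? A single prescribed lag is easy, since one may use n/2 distant pairs at that lag. The difficulty is to serve all lags with one design.

We answer the question for stationary Gaussian fields under the assumptions of section 3. In the isotropic case with $d\ge2$, the parametric order $1/n$ is attainable on compact intervals of positive lags, without any smoothness assumption. It requires the number of neighbours of a location to range over at least a constant times $\log\log n$ different orders of magnitude. Without isotropy, we determine the optimal integrated error in terms of the behaviour of the variogram at the origin.

Section 2 reviews earlier work and introduces the design and the estimator. The assumptions are listed in section 3 and the results are stated in section 4. Section 5 gives examples, and section 6 contains the proofs.

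## 2. Variogram estimators

Let $Z_1,\dots,Z_n$ be observed at $x_1,\dots,x_n\in\mathbb R^d$. The usual estimators of an isotropic semivariogram have the form

$$\frac{\sum_{i,j}w_{ij}(u)(Z_i-Z_j)^2}{2\sum_{i,j}w_{ij}(u)}.$$

Matheron (1963) uses indicator weights, and García-Soidán *et al.* (2004) use the kernel weights $K((u-\|x_i-x_j\|)/h)$. Menezes *et al.* (2008) divide the latter by $\sqrt{n_in_j}$, where

$$n_i=\#\{k:\|x_i-x_k\|\le\delta\}.\tag{1}$$

In a region of volume $\lambda^d$, their MSE has order $h^4+n^{-2}\lambda^dh^{-1}+\lambda^{-d}$. The last term, which goes back to Hall *et al.* (1994) and Hall & Patil (1994), is parametric in the volume. It dominates only when $n/\lambda^d\to\infty$, so it is not parametric in n. The situation is similar for functional data, where dense sampling gives a parametric rate in the number of curves. See Gupta & Sriperumbudur (2026), who allow unequal numbers of measurements per curve.

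Groups of close locations are known to help in estimating covariance parameters (Zhu & Stein, 2005; Zimmerman, 2006), and nested sampling has long been used to explore variograms (Oliver & Webster, 1986). Eldar *et al.* (2020) count the total number of entries needed to estimate a Toeplitz covariance matrix in spectral norm.

The closest method to ours is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), from which we borrow the telescoping sum below. Harbrecht *et al.* (2024) and Dölz (2023) apply it to covariance estimation. They use independent realizations available at several resolutions, and kernels that are smooth off the diagonal. Here there is one realization, observed with a nugget effect, and every point observation is counted. To our knowledge, the optimal rate over designs has not been determined in this setting.

Let $B_r$ be the ball of radius r about the origin, and $A_d$ the area of the unit sphere. A *cluster of order m* with centre z consists of the 2m points $z+U_a$ and $z+V_a$, $a=1,\dots,m$. The $U_a$ are uniform on $B_1$, the $V_a$ are uniform on $B_3$, and all are independent.

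Fix $0<u_0<1$ and a bounded density K supported on $[-1,1]$. For $u\in[u_0,1]$ and $h\le u_0/2$, a cluster with observations $Z_a$ at $z+U_a$ and $Z_b'$ at $z+V_b$ gives the kernel estimator

$$T_h(u)=\frac{|B_3|}{2m^2}\sum_{a,b=1}^mG_h(U_a-V_b)(Z_a-Z_b')^2,\qquad G_h(t)=\frac{1}{A_d\|t\|^{d-1}h}K\Big(\frac{u-\|t\|}{h}\Big).$$

Put $q_l=\min\{2^{(3/2)^l},n^{1/2}\}$ for $l\ge0$, and let $L-1$ be the first index at which $q_l=n^{1/2}$. Then $L=O(\log\log n)$. Level l of the design consists of $N_l$ clusters of order $m_l$ and has bandwidth $h_l$, where

$$\begin{aligned}&m_l=\lceil q_l^{7/6}\rceil,&&N_l=\Big\lfloor\frac{n}{4(l+1)(l+2)m_l}\Big\rfloor,&&h_l=u_0/q_l&&(0\le l<L),\\&m_L=\lfloor n/4\rfloor,&&N_L=1,&&h_L=u_0/n.\end{aligned}\tag{2}$$

This uses at most n points, and every $N_l$ is positive for large n. The clusters are drawn independently around fixed centres, which are well separated in the sense of section 3. Writing $\bar T^{(l)}_h$ for the average of $T_h$ over level l, we define

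$$\hat\gamma(u)=\bar T^{(0)}_{h_0}(u)+\sum_{l=1}^L\Big\{\bar T^{(l)}_{h_l}(u)-\bar T^{(l)}_{h_{l-1}}(u)\Big\}.\tag{3}$$

The many small clusters estimate the coarse shape of the variogram. The few large ones are used only to correct the smoothing bias of the preceding level.

## 3. Assumptions

The first three conditions apply throughout. The unit bounds only fix the scale of measurement.

- **(A1)** $Z_i=\mu+Y(x_i)+\varepsilon_i$. Here Y is a centred stationary Gaussian field on $\mathbb R^d$ with continuous covariance C, and the $\varepsilon_i$ are independent $N(0,\tau^2)$ variables, independent of Y. The quantities $|\mu|$, $C(0)$ and $\tau^2$ are unknown and at most 1.
- **(A2)** $|C(t)|\le\rho(\|t\|)$ for $\|t\|>2\sqrt d$, where ρ is a known non-increasing function tending to 0.
- **(A3)** The design is a fixed or random list of at most n points of $\mathbb R^d$, independent of Y and of the $\varepsilon_i$.

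The semivariogram is $\gamma(t)=\tau^2+C(0)-C(t)$ for $t\ne0$.

The decay in (A2) may be arbitrarily slow, because it affects only the spacing of the clusters. Choose $\Lambda_n>\max(6,2\sqrt d)$ with $\rho(\Lambda_n)\le n^{-2}$. Clusters are *well separated* if points in different clusters are always more than $\Lambda_n$ apart. Our designs then fit in a cube of volume $O(n\Lambda_n^d)$, which is $O(n)$ when ρ has bounded support. All our lower bounds hold even for $\rho\equiv0$.

We add one of the following conditions.

- **(A4)** $d\ge2$ and C is isotropic. We then write $\gamma(u)$ with $u=\|t\|$.
- **(A5)** $C(0)-C(t)\le\omega(\|t\|)$ for $0<\|t\|\le1$. The known function ω is non-decreasing, $\omega(u)/u$ is non-increasing, and $\omega(1)=1$.

Every concave modulus of continuity with $\omega(1)=1$ is allowed in (A5). Note that $\omega(u)\ge u$.

## 4. Main results

**Theorem 1**

*Assume (A1)–(A4). For all sufficiently large n, the design (2) and the estimator (3) satisfy*

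$$\sup_{u_0\le u\le1}E\big[(\hat\gamma(u)-\gamma(u))^2\big]\le c/n,$$

*where c depends only on d, $u_0$ and K.*

*Remark 1.* The order $1/n$ is optimal, since it is already needed to estimate $\tau^2$ when $C=0$. The bandwidths in (2) do not involve γ, so no pilot estimate is required. Compared with Menezes *et al.* (2008), we drop differentiability, but we require a Gaussian field with a sill and control over the design.

### 4.1. Number of cluster sizes

One might hope that a single cluster size, added to a uniform sample, would suffice for smooth variograms. The next result shows that a wide gap among the neighbour counts (1) is costly, whatever the geometry of the design and the estimator.

**Theorem 2**

*Fix $d\ge1$, $0<u_0<1$, $\delta\ge2$ and an integer $s\ge0$. There are constants $p\ge2$ and $c,c'>0$, depending only on these, with the following property. Let $M\ge2$ and $M^p\le n$. Suppose that a design satisfies (A3) and that, with probability at least 1/2, no $n_i$ lies in $(M,M^p]$. Then every estimator $\tilde\gamma$ satisfies*

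$$\sup\ \sup_{u_0\le u\le1}E\big[(\tilde\gamma(u)-\gamma(u))^2\big]\ge cM/n.\tag{4}$$

*The first supremum is over the isotropic models satisfying (A1) and (A2) whose covariance has all derivatives of order at most s bounded by $c'$.*

**Corollary 1**

*In the setting of theorem 2, suppose that the numbers $\lfloor\log_2n_i\rfloor$ always take at most ℓ distinct values, and that $n^{p^{-4\ell}}\ge2$. Then the left side of (4) is at least $c\,n^{-1+p^{-4\ell}}$. In particular, the order $1/n$ requires ℓ to be at least a constant times $\log\log n$.*

To see this, consider the disjoint intervals $(n^{p^{-j}},n^{p^{1-j}}]$, $j=1,\dots,4\ell$. The counts meet at most $2\ell$ of them, so one is missed with probability at least 1/2.

For $\delta=6$, the counts in design (2) are exactly the numbers $2m_l$. That design therefore has the optimal number of cluster sizes, up to a constant factor.

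*Remark 2.* Suppose that the locations are independent on a cube of side $\lambda\ge1$, with a common density between fixed multiples of $\lambda^{-d}$. By Chernoff's bound, one of the intervals with $j=1$ and $j=3$ is missed with probability tending to one. For large n, the left side of (4) is then at least $c\,n^{-1+p^{-3}}$. Thus no choice of λ or of declustering weights gives the conclusion of theorem 1 for these designs.

### 4.2. Estimation without isotropy

Now let $d\ge1$ and $Q=[-1/2,1/2]^d$. Define

$$R_n(\omega)=\inf\ \sup\ E\int_Q(\tilde\gamma(t)-\gamma(t))^2\,dt.$$

The infimum is over all designs satisfying (A3) and all estimators. The supremum is over all models satisfying (A1), (A2) and (A5). With $\omega_j=\omega(2^{-j})$, put

$$\Psi_n=\sum_{1\le j\le\log_2n}\sqrt{\omega_j/j},\qquad\Xi_n=\sum_{j\ge1:\ j\le n\omega_j}\omega_j.$$

**Theorem 3**

*For every ω as in (A5) and every $n\ge2$,*

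$$c\,\frac{\Psi_n^2+\Xi_n}{n}\le R_n(\omega)\le c'\,\frac{\Psi_n^2+\Xi_n}{n},$$

*where $c,c'>0$ depend only on d.*

The term $\Psi_n^2$ is the cost of sharing the sample among cluster sizes. The term $\Xi_n$ is the cost of locating isolated spectral peaks at high frequencies. By (9) below, $\Xi_n$ is bounded whenever $\Psi_n$ is. Comparing the series with an integral gives the following criterion.

**Corollary 2**

*For ω as in (A5), one has $R_n(\omega)=O(1/n)$ if and only if*

$$\int_0^{1/2}\frac{\sqrt{\omega(u)}}{u\sqrt{\log(1/u)}}\,du<\infty.\tag{5}$$

*Remark 3.* Condition (5) is the condition of Fernique (1964) under which a Gaussian field satisfying (A5) has continuous sample paths. Marcus & Shepp (1970) showed that it is sharp for that purpose. Our proof makes no use of path continuity. The integral arises from the optimal allocation of observations to cluster sizes.

## 5. Examples

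Table 1 evaluates theorem 3 for several moduli. Every Hölder exponent gives the parametric order, and the dimension affects only the constants.

Table 1. *Minimax integrated error over all designs*

| Behaviour of $\omega(u)$ as $u\to0$ | Order of $R_n(\omega)$ |
|---|---|
| $u^\alpha$, $0<\alpha\le1$ | $n^{-1}$ |
| $(\log 1/u)^{-\beta}$, $\beta>1$ | $n^{-1}$ |
| $(\log 1/u)^{-1}(\log\log 1/u)^{-2}$ | $n^{-1}(\log\log\log n)^2$ |
| $(\log 1/u)^{-1}$ | $n^{-1}\log n$ |
| $(\log 1/u)^{-\beta}$, $0<\beta<1$ | $n^{-2\beta/(1+\beta)}$ |

These results concern orders of magnitude. We have not tuned the constants or studied finite-sample performance, and the estimates need not be valid variograms. The procedure behind theorem 3 depends on ω and, for logarithmic moduli, searches more than polynomially many frequencies.

## 6. Proofs

We write $a\lesssim b$ if $a\le cb$, with c depending only on the quantities allowed in the theorem concerned, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. We take a jointly measurable version of Y. Matrices are ordered by positive semidefiniteness, and $\|\cdot\|_F$ is the Frobenius norm. For the inequalities of Pinsker and Fano, and for the two-point and Assouad arguments, see Tsybakov (2009, chapter 2).

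**Lemma 1**

*Two Gaussian laws with the same mean and covariance matrices $\Sigma_0,\Sigma_1\succeq\Sigma_*\succ0$ have total variation distance at most $\frac12\|\Sigma_1-\Sigma_0\|_*$, where $\|\Delta\|_*=\|\Sigma_*^{-1/2}\Delta\Sigma_*^{-1/2}\|_F$.*

*Proof.* With $\Delta=\Sigma_1-\Sigma_0$, the two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le\frac12\|\Delta\|_*^2$. Apply Pinsker's inequality. ∎

For $C=0$ and $\tau^2\in\{1,\,1-\frac12n^{-1/2}\}$, the lemma with $\Sigma_*=I/2$ gives a distance of at most 1/2. This proves the optimality in remark 1, and also that $R_n(\omega)\gtrsim1/n$.

### 6.1. Proof of theorem 1

Let F be the spectral measure of C. It is rotation invariant and has mass at most 1. Let $\Omega(\|\xi\|)$ be the Fourier transform of the uniform law on the unit sphere. For $d\ge2$, the standard bounds on Bessel functions give

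$$|\Omega(r)|+|\Omega'(r)|\lesssim(1+r)^{-1/2}.$$

The use of this decay to extract regularity from isotropy goes back to Schoenberg (1938).

The function $G_h$ is the density of $(u-hS)\Theta$, where S has density K and Θ is independent and uniform on the sphere. Hence $\hat G_h(\xi)=E\,\Omega((u-hS)\|\xi\|)$, and

$$|\hat G_h(\xi)-\Omega(u\|\xi\|)|\lesssim(1+\|\xi\|)^{-1/2}\min(1,h\|\xi\|)\le h^{1/2}.\tag{6}$$

*Order of the bias.* As $G_h$ is supported in $B_{3/2}$, we have $ET_h(u)=\tau^2+C(0)-\int\hat G_h\,dF$. Replacing $\hat G_h(\xi)$ by $\Omega(u\|\xi\|)$ gives $\gamma(u)$. The expectations in (3) telescope, so by (6) the squared bias is $\lesssim h_L\lesssim1/n$.

*Order of the variance within a cluster.* We claim that, for a cluster of order m and $h\le h'\le u_0/2$,

$$\operatorname{Var}[T_h(u)-T_{h'}(u)]\lesssim h'^2+\frac1{m^2h}.\tag{7}$$

Take the centre at the origin. Write $T=T_h-T_{h'}$, $G=G_h-G_{h'}$ and $\phi=I_{B_1}/|B_1|$. Then $\int G=0$, $\|G\|_2^2\lesssim1/h$ and

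$$|\hat G(\xi)|\lesssim(1+\|\xi\|)^{-1/2}\min(1,h'\|\xi\|)\le h'^{1/2}.\tag{8}$$

Given Y, the variable T is a two-sample U-statistic with kernel

$$H=\tfrac12|B_3|\,G(U-V)\,(Y(U)+\varepsilon-Y(V)-\varepsilon')^2.$$

The conditional means of H given $(Y,U,\varepsilon)$ and given $(Y,V,\varepsilon')$ are

$$H_1=\tfrac12\,G*(I_{B_3}Y^2)(U)-(Y(U)+\varepsilon)\,G*Y(U),$$

$$H_2=\tfrac12|B_3|\Big[G*(\phi Y^2)(V)-2(Y(V)+\varepsilon')\,G*(\phi Y)(V)+\{(Y(V)+\varepsilon')^2+\tau^2\}\,G*\phi(V)\Big].$$

By (8), convolution with G has norm $\lesssim h'^{1/2}$ on $L^2(\mathbb R^d)$, and $E[(G*Y)(x)^2]=\int\hat G^2dF\lesssim h'$. Centred jointly Gaussian variables satisfy $E[X_1^2X_2^2]\le3EX_1^2EX_2^2$. Applying these facts term by term gives $EH_1^2+EH_2^2\lesssim h'$. Also $EH^2\lesssim1/h$. Therefore

$$E\operatorname{Var}[T\mid Y]\le\frac{EH_1^2+EH_2^2}{m}+\frac{EH^2}{m^2}\lesssim\frac{h'}m+\frac1{m^2h}\lesssim h'^2+\frac1{m^2h}.$$

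It remains to bound the variance of

$$E[T\mid Y]=\tfrac12\int(G*\phi)\,Y^2-\int\phi\,Y\,(G*Y).$$

The vectors $(u-hS)\Theta$ and $(u-h'S)\Theta$ are within $h'$ of each other, and $\|\phi(\cdot+t)-\phi\|_1\lesssim\|t\|$. So $\|G*\phi\|_1\lesssim h'$, and the first integral has second moment $\lesssim h'^2$. By the Gaussian fourth-moment formula, the second integral has variance

$$\iint|\hat\phi(\xi-\eta)|^2\{\hat G(\xi)^2+\hat G(\xi)\hat G(\eta)\}\,F(d\xi)F(d\eta)\le2\int\hat G(\xi)^2\,\bar F(\xi)\,F(d\xi),$$

where $\bar F(\xi)=\int|\hat\phi(\xi-\eta)|^2F(d\eta)$.

The function $\bar F$ is radial, so it equals its average over the sphere of radius $\|\xi\|$. Since $d\ge2$, any ball of radius r contains a fraction $\lesssim r/\|\xi\|$ of this sphere. Moreover, $|\hat\phi(\zeta)|^2\lesssim(1+\|\zeta\|)^{-d-1}$. Summing over $r=1,2,4,\dots$ gives $\bar F(\xi)\lesssim(1+\|\xi\|)^{-1}$. Together with (8), this yields $\hat G^2\bar F\lesssim h'^2$ and proves (7).

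*Summation over the levels.* First ignore the covariances between clusters. Level 0 contributes $\lesssim1/n$ to the variance of (3). For $1\le l<L$ we have $h_{l-1}\le q_l^{-2/3}$, so by (7) level l contributes

$$\lesssim\frac{l^2m_l}{n}\Big(q_l^{-4/3}+\frac{q_l}{m_l^2}\Big)\lesssim\frac{l^2q_l^{-1/6}}{n}.$$

These terms sum to $O(1/n)$, because $q_l\ge2^{(3/2)^{l-1}}$. Level L contributes $\lesssim h_{L-1}^2+1/(m_L^2h_L)\lesssim1/n$.

Given the locations, two squared increments from different clusters have covariance between 0 and $2(4n^{-2})^2$. Given the locations, the mean of each cluster's term depends only on its own points, so these means are independent. Since $\int G_h=1$, all covariances between clusters together contribute $O(L^2n^{-4})$. ∎

### 6.2. Proof of theorem 2

By Wendland (2005, theorem 10.35), there are an isotropic covariance Φ of class $C^s$, supported in $B_1$ with $\Phi(0)=1$, and an integer $\nu\ge\max(1,s/2)$, such that

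$$\hat\Phi(\xi)\gtrsim(1+\|\xi\|^2)^{-\nu}.$$

Let β be a smooth function supported in $[-1,1]$ with $0\le\beta\le\beta(0)=1$. For a small constant $\epsilon$, put

$$p=8\nu+1,\qquad h=\frac{u_0}{2M^2},\qquad a=\epsilon\sqrt{M/n},\qquad\Delta_u(t)=a\,\beta\Big(\frac{\|t\|-u}{h}\Big).$$

The derivatives of $\Delta_u$ up to order $2\nu$ are $\lesssim ah^{-2\nu}\lesssim\epsilon(M^p/n)^{1/2}\le\epsilon$ in absolute value. Integration by parts gives $|\hat\Delta_u|\le\hat\Phi/2$ for small $\epsilon$.

Thus Φ and $\Phi+\Delta_u$, with $\mu=0$ and $\tau^2=1$, are both admissible. Their semivariograms differ by a at lag u, and both covariance matrices dominate $\Sigma_*=I+\frac12[\Phi(x_i-x_j)]$.

Fix a realization of the design with no count in $(M,M^p]$. Call $x_i$ *crowded* if $n_i>M^p$. A maximal set of crowded points at mutual distances greater than $2\delta$ has at most $n/M^p$ elements, because their δ-neighbourhoods are disjoint.

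Mollify the indicator of the union of the balls of radius $2\delta+3$ about these points. This gives a smooth function χ, with values in $[0,1]$, that equals 1 within distance 2 of every crowded point. Its derivatives up to order ν are $\lesssim1$, and its support has volume $\lesssim n/M^p$. Split the matrix $[\Delta_u(x_i-x_j)]$ as $D_1+D_2$, where $D_1$ evaluates the kernel $\chi(x)\chi(y)\Delta_u(x-y)$ at the design.

*Order of $D_1$.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Phi/2$. Its norm is bounded by a constant times the Sobolev norm of order ν. The evaluation map R at the design satisfies $RR^*\preceq\Sigma_*$. Hence $\Sigma_*^{-1/2}R$ is a contraction on $\mathcal H$, and so is its tensor square. It follows that

$$\|D_1\|_*^2\lesssim\sum_{|\alpha|,|\alpha'|\le\nu}\big\|\partial_x^\alpha\partial_y^{\alpha'}\{\chi(x)\chi(y)\Delta_u(x-y)\}\big\|_2^2\lesssim a^2h^{-4\nu}\frac n{M^p}\lesssim\epsilon^2.$$

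*Order of $D_2$.* The rows of crowded points vanish. Every other point has at most M neighbours, and a given pair contributes only for u in an interval of length 2h. Hence

$$\int_{u_0}^1\|D_2\|_*^2\,du\le\int_{u_0}^1\|D_2\|_F^2\,du\le2a^2hnM\lesssim\epsilon^2.$$

By lemma 1, the total variation distance between the two models, averaged over $u\in[u_0,1]$, is at most 1/2 for small $\epsilon$. At each u, the two conditional mean square errors sum to at least $a^2/2$ times one minus this distance. Averaging over u and over the design shows that the left side of (4) is at least $a^2/16$. ∎

### 6.3. Proof of theorem 3: upper bound

Both sides of the claimed bounds are of order one for bounded n, so we take n large in terms of d. Put $w_r=\omega(2^{-2^r})$. Let $r_1$ be the largest r with $2^r\le\log_2n$, and $r_2$ the largest r with $2^r\le nw_r$. Grouping the terms dyadically gives

$$\Psi_n\asymp\sum_{r=0}^{r_1}(2^rw_r)^{1/2},\qquad\Xi_n\asymp\sum_{r=0}^{r_2}2^rw_r.\tag{9}$$

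*Reduction to independent clusters.* In this subsection, a cluster of size m consists of m independent uniform points $z+U_a$ in a cube $z+Q$. All clusters are well separated.

Add an independent $N(0,1)$ variable to each observation. Deleting the covariances between clusters changes the covariance matrix by at most $1/n$ in Frobenius norm, and both matrices dominate I. We truncate the final estimate to $[0,3]$, which contains the range of γ. By lemma 1, the deletion then changes the risk by $O(1/n)$. So we may assume that the clusters observe independent copies of the field. The added noise can be averaged out at the end, by Jensen's inequality.

*Fourier coefficients.* Let $\kappa(t)=\prod_i(1-|t_i|)_+$ and $C_+=C+\mu^2$. For $k\in\mathbb Z^d$, put

$$W_k=\int_Q(\mu+Y(z+x))e^{-i\pi k\cdot x}dx,\qquad S_k=E|W_k|^2=\int C_+(t)\kappa(t)e^{-i\pi k\cdot t}dt\in[0,2].$$

The periodic extension of $C_+\kappa$ from $[-1,1]^d$ is continuous and has non-negative Fourier coefficients. Therefore $C_+\kappa=2^{-d}\sum_kS_k\cos(\pi k\cdot t)$ on this cube, and $\sum_kS_k\lesssim1$.

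By (A5), $\sum_kS_k(1-\cos\pi k_iv)\lesssim\omega(v)$ for each coordinate i and $0<v\le1$. Averaging over $v\in(0,1/x)$ gives $\sum_{\|k\|_\infty>x}S_k\lesssim\omega(1/x)$ for $x\ge1$. Define the blocks

$$\mathcal K_0=\{\|k\|_\infty\le4\},\qquad\mathcal K_r=\{2^{2^r}<\|k\|_\infty\le2^{2^{r+1}}\}\quad(r\ge1).$$

Then

$$\sum_{r'\ge r}\sum_{k\in\mathcal K_{r'}}S_k\lesssim w_r,\qquad\#\mathcal K_r\lesssim2^{2d2^r}.\tag{10}$$

Let $\hat V$ be the mean of the squared observations at $\lfloor n/4\rfloor$ clusters of size one. Given estimates $\hat S_k$, our estimator is the truncation of

$$\hat V-1-2^{-d}\kappa(t)^{-1}\sum_k\hat S_k\cos(\pi k\cdot t).$$

As $\kappa\ge2^{-d}$ on Q, Parseval's identity bounds its risk by a constant times $1/n+\sum_kE(\hat S_k-S_k)^2$.

**Lemma 2**

*There is an absolute constant $N_*\ge1$ with the following property. If $L\ge1$ is an integer and $b\ge N_*2^L$, then one collection of clusters, with at most $6bL$ points, provides estimates satisfying*

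$$E(\hat S_k-S_k)^2\lesssim(S_k+2^{-L})/b\quad\text{for every }k.$$

*Proof.* Fix k and write $S=S_k$. In a cluster of size $m\ge2$, use the periodogram without its diagonal, as in Masry (1978):

$$I_k=\frac1{m(m-1)}\sum_{a\ne a'}Z_aZ_{a'}\cos(\pi k\cdot(U_a-U_{a'})).$$

Given Y, this is a U-statistic with mean $|W_k|^2$. Its kernel is bounded by $|Z_1Z_2|$, and the conditional mean of the kernel given the first argument is bounded by $|Z_1W_k|$. Gaussian moment bounds give, for an absolute constant $c_0\ge1$,

$$\operatorname{Var}I_k\le\operatorname{Var}|W_k|^2+\frac4mE|Z_1W_k|^2+\frac{2E(Z_1Z_2)^2}{m(m-1)}\le c_0(S+1/m)^2.$$

Set $N_*=72c_0$. For each $l=1,\dots,L$, take three groups of $\lceil b2^{-l}\rceil$ clusters of size $2^l$. Each group average of $I_k$ is unbiased, with variance at most

$$v_l=c_02^l(S+2^{-l})^2/b.$$

We select a level in the spirit of Lepski (1990). Let $\hat l$ be the first $l<L$ at which the first two averages are both at least $2^{-l}$, and let $\hat l=L$ if there is none. Take $\hat S_k$ to be the third average at level $\hat l$. By independence, its MSE is at most $\sum_lP(\hat l=l)v_l$.

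If $2^lS\le1/2$, then $v_l\lesssim2^{-l}/b$. For such $l<L$, Chebyshev's inequality gives $P(\hat l=l)\le(9c_02^l/b)^2$. These levels, possibly including L, contribute $\lesssim2^L/b^3+2^{-L}/b\lesssim2^{-L}/b$.

If $2^lS>1/2$, then $v_l\lesssim2^lS^2/b$. Let $l_1$ be the first $l\ge1$ with $2^lS\ge2$, so that $2^{l_1}S\le4$. At each level $l_1\le l<L$, the stopping condition fails with probability at most $8v_l/S^2\le18c_0/N_*=1/4$. Hence $P(\hat l=l)\le4^{l_1-l}$ for $l>l_1$. The levels with $2^lS>1/2$ therefore contribute $\lesssim2^{l_1}S^2/b\lesssim S/b$. ∎

*Low frequencies.* Let $r_0$ be the largest r with $(4d+4)2^r\le\log_2n$. Then $r_0\le\min(r_1,r_2)$. Put $\Psi=\sum_{r\le r_0}(2^rw_r)^{1/2}$. For each $r\le r_0$, estimate the coefficients in $\mathcal K_r$ by lemma 2 with

$$L_r=(2d+1)2^r,\qquad b_r=\frac{n(2^rw_r)^{1/2}}{24\Psi L_r}.$$

The lemma applies because $2^{L_r}\le n^{1/2}$, $w_r\ge2^{-2^r}\ge n^{-1/8}$ and $\Psi L_r\lesssim(\log n)^{3/2}$. These collections use at most $n/4$ points in total.

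By (10), $2^{-L_r}\#\mathcal K_r\lesssim2^{-2^r}\le w_r$. So block r contributes $\lesssim w_r/b_r\lesssim\Psi(2^rw_r)^{1/2}/n$. The sum over $r\le r_0$ is $\lesssim\Psi_n^2/n$.

*High frequencies.* All blocks with $r_0<r\le r_2$ share one further collection from lemma 2, with $b=n/(24\log_2n)$ and $L=\lfloor\log_2(b/N_*)\rfloor$. They also share five screening clusters of size $m=\lfloor n/20\rfloor$. The whole design then has at most n points.

Let $\mathbf W_k\in\mathbb C^5$ list the variables $W_k$ of the screening clusters. Let $\hat{\mathbf W}_k$ list their empirical versions $m^{-1}\sum_aZ_ae^{-i\pi k\cdot U_a}$. In $\mathcal K_r$, keep the $s_r=\lfloor nw_r2^{-r}\rfloor\ge1$ frequencies with the largest $\|\hat{\mathbf W}_k\|$, or all of them if there are fewer. Estimate the kept coefficients by lemma 2 and the others by zero.

The selection is independent of the estimates, and $1/b\lesssim2^r/n$. So the kept frequencies contribute

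$$\lesssim w_r/b+s_r/b^2\lesssim2^rw_r/n.$$

For the discarded frequencies, put $\eta=\max_{k\in\mathcal K_r}\|\hat{\mathbf W}_k-\mathbf W_k\|$. Symmetrization given the fields, followed by the sub-Gaussian maximal inequality for Rademacher sums, yields

$$E\eta^4\lesssim(\log\#\mathcal K_r)^2\,m^{-4}\,E\Big(\sum_aZ_a^2\Big)^2\lesssim(2^r/n)^2.$$

If k is discarded, then $\|\mathbf W_k\|\le\|\mathbf W_{k'}\|+2\eta$ for each of the $s_r$ kept frequencies $k'$. Hence

$$\|\mathbf W_k\|^2\le\Gamma:=\frac2{s_r}\sum_{k'\in\mathcal K_r}\|\mathbf W_{k'}\|^2+8\eta^2,\qquad(E\Gamma^2)^{1/2}\lesssim\frac{w_r}{s_r}+\frac{2^r}n\lesssim\frac{2^r}n.$$

Any real Gaussian variable X with $EX^2>0$, centred or not, satisfies $P(X^2\le xEX^2)\lesssim x^{1/2}$. Apply this to the real or imaginary part of $W_k$, whichever has the larger second moment. For $S_k>0$, independence of the five clusters gives $P(\|\mathbf W_k\|^2\le xS_k)\lesssim x^{5/2}$, and so $E\|\mathbf W_k\|^{-4}\lesssim S_k^{-2}$. By the Cauchy–Schwarz inequality,

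$$S_k^2\,P(k\text{ is discarded})\le S_k^2\,E\big[\Gamma\|\mathbf W_k\|^{-2}\big]\lesssim S_k2^r/n.$$

Thus block r contributes $\lesssim2^rw_r/n$, and these blocks together contribute $\lesssim\Xi_n/n$.

Finally, set $\hat S_k=0$ in the blocks $r>r_2$. By (10) and the definition of $r_2$, this costs $\lesssim w_{r_2+1}^2\le2^{r_2+1}w_{r_2}/n\lesssim\Xi_n/n$. ∎

### 6.4. Proof of theorem 3: lower bound

Fix any design, and take $\mu=0$ and $\tau^2=1$. Both κ and $\kappa_2=\kappa*\kappa$ are Lipschitz covariances supported in $[-2,2]^d$, and $0\le\hat\kappa_2\le\hat\kappa$.

**Lemma 3**

*Let $e_r\ge0$ satisfy $\sum_{r'\ge r}e_{r'}\le w_r$ for all $r\ge1$. Let C be a finite sum of terms $f\,g(t)\cos(2\pi kt_1)$, with $f\ge0$ and $g\in\{\kappa,\kappa_2\}$. Suppose that the terms are grouped so that, in group r, $1\le k\le2^{2^r+1}$ and the weights f sum to at most $c_1e_r$. If $c_1\le1/8$ is small enough in terms of d, then C satisfies (A1), (A2) and (A5).*

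*Proof.* Only (A5) needs checking. With $x=\|t\|$ and $y_r=2^{2^r}x$,

$$C(0)-C(t)\lesssim c_1\Big\{x+\sum_re_r\min(1,y_r^2)\Big\}.$$

The terms with $y_r\ge1$ sum to at most $\omega(x)$. If $y_r<1$, then $e_r\le w_r\le\omega(x)/y_r$, and these $y_r$ sum to at most 2. Finally, $x\le\omega(x)$. ∎

For $g\in\{\kappa,\kappa_2\}$, any constant α and any finite sum $\psi(t)=\sum_{k\ge1}\alpha_k\cos(2\pi kt_1)$, we also have

$$\int_Q(\alpha-g\psi)^2\gtrsim\sum_k\alpha_k^2.\tag{11}$$

Indeed, g lies between positive constants on Q and $\int_Q\psi=0$. Integrating $\alpha/g-\psi$ shows that $|\alpha|\lesssim\|\alpha/g-\psi\|_{L^2(Q)}$. The triangle inequality then gives the same bound for $\|\psi\|_{L^2(Q)}$.

*Information in a design.* Define the smoothed neighbour count $m(z)=\sum_i\kappa(x_i-z)^2$, which satisfies $\int m(z)\,dz\le n$. Put

$$J(f)=E\int\min\{1,fm(z)\}^2\,dz.$$

Fix k and $f>0$. Multiply the matrices $[\kappa(x_i-x_j)]$, $[\kappa_2(x_i-x_j)]$ and $[\kappa(x_i-z)\kappa(x_j-z)]$ entrywise by $[\cos2\pi k(x_{i1}-x_{j1})]$, and call the results A, D and $D_z$. With $\Sigma_*=I+fA$, we claim that

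$$E\|fD\|_*^2\lesssim J(f).\tag{12}$$

We have $D=\int D_z\,dz$, where $D_z\succeq0$ has rank at most 2 and trace $m(z)$. The matrix $[\kappa(x_i-x_j)-\kappa(x_i-z)\kappa(x_j-z)]$ is a conditional covariance matrix, so the Schur product theorem gives $D_z\preceq A$. Likewise, $\hat\kappa_2\le\hat\kappa$ gives $D\preceq A$.

Let $P_z=f\Sigma_*^{-1/2}D_z\Sigma_*^{-1/2}$ and $\mathcal E=\{z:fm(z)>1\}$. Then $\operatorname{tr}P_z\le2$ and $0\preceq\int_{\mathcal E}P_z\,dz\preceq I$, so

$$\Big\|\int_{\mathcal E}P_z\,dz\Big\|_F^2\le\int_{\mathcal E}\operatorname{tr}P_z\,dz\le2|\mathcal E|.$$

Next, $\operatorname{tr}(D_zD_{z'})\le m(z)m(z')$, and this trace vanishes if $\|z-z'\|_\infty>2$. Since $\Sigma_*\succeq I$,

$$\Big\|\int_{\mathcal E^c}P_z\,dz\Big\|_F^2\le f^2\Big\|\int_{\mathcal E^c}D_z\,dz\Big\|_F^2\le4^d\int_{\mathcal E^c}f^2m(z)^2\,dz.$$

These two bounds prove (12).

*The term $\Psi_n^2$.* Put $e_r=w_r-w_{r+1}$ for $1\le r<r_1$, $e_{r_1}=w_{r_1}$, and $e_r=0$ otherwise. For $1\le r\le r_1$ and each integer $l\in(2^{r-1},2^r]$, choose $a_l=\lfloor2^{l-r}e_r\rfloor$ integers k in $[2^l,2^{l+1})$. Give them the weight $f_k=c_12^{-l}$. Consider

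$$C_\theta(t)=\sum_kf_k\{\kappa(t)+\theta_k\kappa_2(t)\}\cos(2\pi kt_1),\qquad\theta_k\in\big\{0,\ c_2(1+J(f_k))^{-1/2}\big\}.$$

These covariances are admissible for $c_2\le1$, by lemma 3. For small $c_2$, lemma 1 and (12) show that changing one coordinate of θ moves the joint law of design and data by at most 1/2 in total variation. Assouad's argument and (11) then bound the maximal risk below by a constant times

$$\sum_k\frac{f_k^2}{1+J(f_k)}\gtrsim\sum_l\frac{2^{-l}a_l}{\beta_l},\qquad\beta_l=2^l\{1+J(2^{-l})\}.$$

For every $m\ge0$, we have $\sum_l\min(2^l,2^{-l}m^2)\le4m$. As $l\le\log_2n$, it follows that $\sum_l\beta_l\le2n+4n$, whatever the design. The Cauchy–Schwarz inequality now gives

$$\{nR_n(\omega)\}^{1/2}\gtrsim\sum_l(2^{-l}a_l)^{1/2}\ge\frac12\sum_{r=1}^{r_1}(2^re_r)^{1/2}-3.$$

Since $w_r^{1/2}\le\sum_{r'\ge r}e_{r'}^{1/2}$ for $1\le r\le r_1$,

$$\sum_{r=1}^{r_1}(2^rw_r)^{1/2}\le4\sum_{r=1}^{r_1}(2^re_r)^{1/2}.$$

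Together with (9) and $nR_n(\omega)\gtrsim1$, this proves $nR_n(\omega)\gtrsim\Psi_n^2$.

*The term $\Xi_n$.* The terms $2^rw_r$ with $r\le r_1+1$ sum to $\lesssim\Psi_n^2$. We may therefore assume that $r_2\ge r_1+2$, and let r range over $r_1+2\le r\le r_2$. In this range put $e_r=w_r-w_{r+1}$, except that $e_{r_2}=w_{r_2}$, and put $e_r=0$ elsewhere.

Let $M_r=2^{2^{r-1}}>n$. In $(M_r,M_r^2]$, choose $a_r'=\lfloor ne_r2^{-r}\rfloor$ disjoint sets of $M_r$ integers. Draw one frequency k uniformly from each set, independently, and give it the weight $f=c_12^r/n$. By lemma 3, the sum of all the terms $f\kappa(t)\cos(2\pi kt_1)$ is admissible. This is a sparse prior of the kind used for $\ell_1$ balls by Donoho & Johnstone (1994).

Condition on the design and on all frequencies but one. The remaining term adds a positive semidefinite matrix of trace at most $nf$ to a covariance matrix that dominates I. Its Kullback–Leibler divergence from the model without that term is therefore at most $nf/2\le\frac14\log M_r$. By Fano's inequality, any guess of this frequency is wrong with probability at least 1/2.

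Replace the estimate by the nearest semivariogram in the family, which at most doubles its error in $L^2(Q)$. Then (11) gives

$$R_n(\omega)\gtrsim\sum_ra_r'4^r/n^2.$$

Since $a_{r_2}'\ge1$, replacing every $a_r'$ by $a_r'+1$ changes this sum by a bounded factor. Therefore

$$nR_n(\omega)\gtrsim\sum_r2^re_r\ge\frac12\sum_{r=r_1+2}^{r_2}2^rw_r.$$

With (9) and the bound for $\Psi_n^2$, this gives $nR_n(\omega)\gtrsim\Psi_n^2+\Xi_n$. ∎
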